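# BOLD PLAY AND NONLINEAR SENSORS IN SEQUENTIAL ESTIMATION WITH DISCRETIONARY STOPPING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Full gain, or "bold play", is known to be optimal for the sequential least-squares estimation of a random quantity observed in white noise through a linear sensor. We ask whether it stays optimal when the gain may vary along the scale of the instrument, so that any 1-Lipschitz sensor can be chosen by feedback. It does for a fixed horizon, and for Gaussian and two-point priors. With discretionary stopping it fails in general. For every finite-variance prior with three consecutive atoms, every $\varepsilon\in(0,1)$ and every sufficiently small cost of observation, bold play is strictly beaten by a sensor whose gain stays in $[1-\varepsilon,1]$. The advantage is nevertheless bounded. For every finite-variance prior and every strategy, bold play with an initial coin toss matches the mean-square error in at most $K$ times the expected time, where $K$ is a universal constant. No constant below 2 has this property; we do not determine the best one.

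## 1. Introduction and Summary

Suppose that an unknown quantity $X$ is read through a noisy instrument, and that we pay for as long as the instrument is on. Ekström & Karatzas [EK] let the observer choose a gain $u(t)\in(0,1]$, watch $dY=u(t)X\,dt+dW$, and stop at will. They show that, under a superquadratic cost of control, the choice $u\equiv1$ is optimal for every prior distribution of $X$.

Their observer turns a single knob, which acts on all values of $X$ alike. Let us give the observer one knob for each part of the scale. The observations become

$$dY(t)=f(t,X)\,dt+dW(t),\qquad u(t,x):=\partial_x f(t,x),\qquad |u|\le 1, \tag{1.1}$$

where the *sensor* $f(t,\cdot)$ is selected on the basis of the past. The cost of control is determined by the peak gain, so nothing is saved by turning down only some of the knobs. Moreover, no sensor separates any two values of $X$ better than the bold one, $f(t,x)=x$.

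*Can it ever pay to turn down some of the knobs? If so, by how much?*

### 1.1 Preview

Section 2 defines the minimal expected cost $\mathcal C(\mu,c)$ over all sensors, and the minimal cost $\mathcal C^*(\mu,c)$ under bold play. Here $\mu$ is a prior with finite variance, and $c>0$ is the price of a unit of time at full gain. The answers are proved in Section 5.

- **It can pay** (Theorem 5.1). If $\mu$ has three consecutive atoms and $c$ is small enough, then $\mathcal C(\mu,c)<\mathcal C^*(\mu,c)$. An increasing sensor with gain arbitrarily close to 1 suffices. This covers every finitely supported prior with at least three atoms.
- **It pays by a bounded factor of time** (Theorem 5.2). There is a universal $K$ such that
$$\mathcal C^*(\mu,c/K)\le \mathcal C(\mu,c)\le \mathcal C^*(\mu,c)\qquad\text{for all }\mu\text{ and }c.$$
The first inequality fails for every $K<2$, because of the folded sensor $f(t,x)=|x|$.

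The constant multiplies only the cost of time; no accuracy is given up. The bound is not a consequence of an inequality for Fisher information (Remark 5.3).

The reason for the first result is as follows. To settle on an interior atom, one must rule out its neighbours on both sides. Under bold play, noise that counts against one neighbour counts in favour of the other. A slight asymmetry of the gain loosens this link, and an observer who may stop can profit from that. Section 4 makes this precise. The second result rests on three estimates in Section 3, all involving the weak fourth moment of the posterior distribution.

Section 6 shows that nothing is gained with a fixed horizon, or with the Gauss and Bernoulli priors. Thus the phenomenon needs discretionary stopping, and it is absent from both examples solved in [EK].

### 1.2 Related Work

The stopping problem under bold play is studied by Ekström, Karatzas & Vaicenavicius [EKV]. The comparison of experiments in monotone decision problems goes back to Lehmann [Leh]; see [Kr] for its use in controlled sensing. Our fixed-horizon statement combines Lehmann's construction with an argument known from Gaussian differential privacy [ST], and we do not claim it as new. Aishwarya & Li [AL] prove a fixed-horizon contraction inequality for entropy. Greenshtein [G] showed that static comparisons of experiments can be misleading in sequential settings.

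The closest recent work is by Li & Liu [LL]. They compare two fixed experiments on a finite state space under sequential sampling. In the absence of ties, they rank them at small cost by Kullback–Leibler divergences, and they observe that weak inequalities need not suffice for their large-budget order. Their bound for reproducing one experiment from another has a square-root remainder, with a coefficient depending on the two experiments. In our setting the divergences are weakly ordered, with ties. Our bound concerns mean-square error only, but it allows feedback, has no remainder, and is uniform over priors on the line.

Sequential design at small cost begins with Chernoff [C]. The extra delay caused by two equally close alternatives is familiar from Dragalin, Tartakovsky & Veeravalli [DTV]. The limiting problem of Section 4 is a controlled relative of the Bayes tests of power one studied by Lerche [Ler].

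## 2. The Model

Throughout, $\mu$ is a probability measure on $\mathbb R$ with finite, positive variance. Let $Y$ be the coordinate process on $C([0,\infty))$, with right-continuous filtration $\mathbb F=(\mathcal F(t))_{t\ge0}$.

A *sensor* is a family $f(t,x)$ that is $\mathbb F$-progressively measurable for each $x$, has $f(\cdot,0)$ bounded, and is 1-Lipschitz in $x$. Its *peak gain* $\bar u(t)\le1$ is the Lipschitz constant of $f(t,\cdot)$. We set
$$A(t):=\int_0^t\bar u^2(s)\,ds\le t.$$

The Girsanov theorem provides measures $\mathbb P_x$ under which $W^x:=Y-\int_0^\cdot f(s,x)\,ds$ is a Brownian motion. The density $\Lambda^{x,z}(t)$ of $\mathbb P_x$ with respect to $\mathbb P_z$ on $\mathcal F(t)$ satisfies

$$d\Lambda^{x,z}(t)=\Lambda^{x,z}(t)\,\big(f(t,x)-f(t,z)\big)\,dW^z(t),\qquad \Lambda^{x,z}(0)=1. \tag{2.1}$$

Under $\mathbb P$, the variable $X$ has law $\mu$, and $Y$ has law $\mathbb P_x$ given $X=x$. We write $\pi_t$ for the posterior distribution of $X$ given $\mathcal F(t)$, and $\widehat X(t)$ for its mean. All $\mathbb F$-martingales are continuous, because the law of $Y$ is locally equivalent to Wiener measure.

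An asterisk indicates bold play, $f(t,x)=x$. In that case

$$\pi^*_t(dx)\ \propto\ e^{xY(t)-x^2t/2}\,\mu(dx). \tag{2.2}$$

### 2.1 The Problem

A *strategy* consists of a sensor $f$, a $\mathbb P$-a.s. finite stopping time $\tau$, and an $\mathcal F(\tau)$-measurable estimate $Z$. Put

$$D:=\mathbb E(X-Z)^2,\qquad T:=\mathbb E A(\tau),\qquad \mathcal C(\mu,c):=\inf\,(D+cT).$$

Let $\mathcal C^*(\mu,c)$ be the same infimum over bold strategies, for which $T=\mathbb E\tau$. The best estimate is $Z=\widehat X(\tau)$, and gives $D=\mathbb E\operatorname{Var}(\pi_\tau)$. Observing boldly for time $n=c^{-1/2}$ and announcing $Y(n)/n$ shows that $\mathcal C^*(\mu,c)\le2\sqrt c$.

One may replace $cA(\tau)$ by $\int_0^\tau h(\bar u(t))\,dt$, for any superquadratic cost $h(v)\ge cv^2$ with $h(1)=c$, as in [EK]. This can only raise costs, and all the strategies that we construct have peak gain 1. The comparisons of minimal costs below therefore hold for these criteria too.

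Call $x$ *regular* if $\mathbb P_x(\tau<\infty)=1$; this holds for $\mu$-a.e. $x$. Write $T_z:=\mathbb E_zA(\tau)$. For regular $x,z$, equation (2.1) bounds the relative entropy on $\mathcal F(\tau)$:

$$H(\mathbb P_z\,|\,\mathbb P_x)\le\tfrac12(x-z)^2\,T_z. \tag{2.3}$$

The problem is invariant under translation of $X$. It is also invariant under Brownian scaling, which multiplies $X,\ D,\ T,\ c$ by $\lambda,\ \lambda^2,\ \lambda^{-2},\ \lambda^4$ respectively.

## 3. Three Estimates for the Posterior Distribution

For a probability measure $\pi$ with mean $m$, define its *weak fourth moment*

$$\rho(\pi):=\sup_{s>0}\ s^4\,\pi\big(|x-m|>s\big).$$

It scales in the same way as $c$. In this section $C$ denotes universal constants.

### 3.1 When to Continue

**Lemma 3.1.** *(i) If $\rho(\mu)>100c$, then $\mathcal C^*(\mu,c)<\operatorname{Var}(\mu)$.*

*(ii) Use any sensor up to a finite stopping time $\sigma$, and bold play thereafter. Let $B\in\mathcal F(\sigma)$. Among stopping times $\theta\ge\sigma$ that equal $\sigma$ off $B$, the functional*
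$$J(\theta):=\mathbb E\big[\operatorname{Var}(\pi_\theta)+c(\theta-\sigma)\big]$$
*has a minimizer. Every minimizer satisfies $\rho(\pi_\theta)\le100c$ a.s. on $B$.*

*Proof.* (i) Let $m$ be the mean of $\mu$. After a reflection if necessary, there is a rational $s>0$ such that $p:=\mu(x>m+s)$ satisfies $ps^4>50c$. Put $P(t):=\pi_t^*(x>m+s)$. Let $\eta$ be the first time at which $\widehat X\ge m+s/2$ or $P\le p/2$.

By the filtering equation, $P$ is a martingale whose volatility before $\eta$ is
$$\int_{x>m+s}\big(x-\widehat X(t)\big)\,\pi_t^*(dx)\ \ge\ \tfrac s2\,P(t).$$
Up to $\eta$, the process $-\log P$ is therefore bounded and has drift at least $s^2/8$. Hence $\mathbb E\eta\le8(\log2)/s^2\le6/s^2$.

Since $\mathbb EP(\eta)=p$, the event $\widehat X(\eta)\ge m+s/2$ has probability at least $p/2$. Observing until $\eta$ thus reduces the mean-square error by
$$\mathbb E\big(\widehat X(\eta)-m\big)^2\ge ps^2/8>c\,\mathbb E\eta .$$

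(ii) Choose $\theta_n$ with $J(\theta_n)\le\inf J+2^{-n}$. The identity $J(\theta\vee\theta')+J(\theta\wedge\theta')=J(\theta)+J(\theta')$ gives
$$J(\theta_n\vee\dots\vee\theta_k)\le\inf J+2^{1-n}.$$
By path continuity and Fatou's lemma, $\limsup_n\theta_n$ is a minimizer.

Suppose that a minimizer $\theta$ had $\rho(\pi_\theta)>100c$ on a part of $B$ of positive probability. One rational $s$ and one sign would then serve in (i) on an event of positive probability. Continuing on that event as in (i) would lower $J$. ∎

### 3.2 How Fast the Error Can Fall

**Proposition 3.2.** *There is a universal $K_1$ such that, whenever $\rho(\mu)<\infty$, every strategy satisfies*
$$\operatorname{Var}(\mu)\le D+K_1\,\rho(\mu)\,T .$$

*Proof.* We may assume that $\mu$ has mean zero, $\rho(\mu)=1$, $T<\infty$ and $Z=\widehat X(\tau)$. Then $\operatorname{Var}(\mu)\le2$ and $\mu([-2,2])\ge15/16$. So there is a regular $z\in[-2,2]$ with $T_z\le2T$.

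Write $\Lambda^x:=\Lambda^{x,z}$, $\alpha:=A(\tau)$ and $\xi:=|x|+2\ge|x-z|$. Let $\zeta_x$ be the exit time of $\Lambda^x$ from $(1/2,2)$, and set
$$L^x:=\Lambda^x(\tau\wedge\zeta_x),\qquad I^x:=\mathbf 1_{\{\zeta_x\le\tau\}}.$$
Before $\zeta_x$ we have $d\langle\Lambda^x\rangle\le4\xi^2\,dA$. Since $\int\xi^2d\mu\le12$, it follows that

$$\mathbb E_z\int(L^x-1)^2\,\mu(dx)\le CT_z. \tag{3.1}$$

Let $\tau_x$ be the minimum of $\tau$, $\zeta_x$, and the first time $\xi^2A$ reaches 1. If $I^x=1$, then either $\xi^2\alpha\ge1$ or $|\Lambda^x(\tau_x)-1|\ge1/2$. The Markov and Burkholder–Davis–Gundy inequalities, applied with fourth moments, give
$$\mathbb E_zI^x\le C\,\mathbb E_z\min(1,\xi^4\alpha^2).$$
Now $\mu(\xi>s)\le81s^{-4}$ for all $s>0$. Hence, for every $a>0$,
$$\int\xi^2\min(1,\xi^4a^2)\,d\mu\le81\Big(\int_0^{a^{-1/2}}6a^2s\,ds+\int_{a^{-1/2}}^\infty2s^{-3}\,ds\Big)=324\,a .$$
Consequently,

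$$\mathbb E_z\int\xi^2I^x\,\mu(dx)\le CT_z. \tag{3.2}$$

For a finite measure $w$, put $q(w):=(\int x\,dw)^2/w(\mathbb R)$, with $q(0):=0$. By the Cauchy–Schwarz inequality, $q$ is subadditive and $q(w)\le\int x^2dw$. The Bayes rule gives
$$\operatorname{Var}(\mu)-D=\mathbb E\,\widehat X(\tau)^2=\mathbb E_z\,q(w_0+w_1),$$
where $w_0(dx):=(1-I^x)L^x\mu(dx)$ and $w_1(dx):=I^x\Lambda^x(\tau)\mu(dx)$.

Optional sampling yields $\mathbb E_z[I^x\Lambda^x(\tau)]\le2\,\mathbb E_zI^x$. Thus $\mathbb E_zq(w_1)\le CT_z$ by (3.2).

To treat $w_0$, put $\iota:=\int I^x\mu(dx)$. If $\iota>1/2$, then $q(w_0)\le2\operatorname{Var}(\mu)\le8\iota$. If $\iota\le1/2$, then $w_0(\mathbb R)\ge1/4$; and because $\mu$ is centred,
$$\int x\,dw_0=\int x(L^x-1)\,d\mu-\int xL^xI^x\,d\mu .$$
In both cases,
$$q(w_0)\le8\iota+16\int(L^x-1)^2d\mu+32\int x^2I^x\,d\mu .$$
By (3.1) and (3.2), the right side has $\mathbb P_z$-expectation at most $CT_z\le 2CT$. ∎

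### 3.3 How Soon the Posterior Can Be Concentrated

**Proposition 3.3.** *There is a universal $K_2$ with the following property. Suppose that a strategy stops at time $\sigma$ with $\rho(\pi_\sigma)\le r$ a.s., where $r>0$, and that $T=\mathbb EA(\sigma)<\infty$. Then there is a bold stopping time $\tau$ with*
$$\mathbb E^*\tau\le K_2T,\qquad \rho(\pi^*_\tau)\le K_2\,r\quad\text{a.s.}$$

*Proof.* Scale so that $r=1$. If $T=0$, then $\pi_\sigma=\mu$ and we take $\tau=0$. Otherwise, choose an integer $N\ge0$ with $4^{-N}\le T$, and let $\mathbb T:=\{4^{-N},\dots,1/4,1\}$.

Let $R$ be a universal constant, to be fixed in Step 3. Under bold play, let $\theta$ be the first $t\in\mathbb T$ with $\rho(\pi_t^*)\le R$, and put $\theta:=2$ if there is none. Define $n(x):=\mathbb E^*_x\theta$ for every real $x$.

*Step 1: The function $n$ varies slowly.* Let $\Lambda$ be the density of $\mathbb P_x^*$ with respect to $\mathbb P_z^*$ on $\mathcal F(\theta)$. Then
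$$\mathbb E_z^*(\sqrt\Lambda-1)^2\le-\mathbb E^*_z\log\Lambda=\tfrac12(x-z)^2n(z).$$
Apply the triangle inequality in $L^2(\mathbb P^*_z)$ to $\sqrt{\theta\Lambda}=\sqrt\theta+\sqrt\theta\,(\sqrt\Lambda-1)$, and use $\theta\le2$. This gives

$$n(x)\le(1+|x-z|)^2\,n(z). \tag{3.3}$$

*Step 2: Values of $X$ that are badly estimated can be ignored.* For the given strategy, take $Z=\widehat X(\sigma)$ and put $\Delta:=|X-Z|$. By assumption, $\mathbb P(\Delta>s\,|\,\mathcal F(\sigma))\le s^{-4}$.

On $\{\Delta\le2\}$, inequality (3.3) gives $n(Z)\le9\,n(X)$. Hence $\mathbb En(Z)\le10\,\mathbb En(X)$. Using (3.3) in the other direction,
$$\mathbb E[n(X);\Delta>20]\le4\,\mathbb E[n(Z)\Delta^2;\Delta>20]\le\tfrac1{50}\,\mathbb En(Z)\le\tfrac15\,\mathbb En(X).$$

Call a regular point $z$ *good* if $\mathbb P_z(|Z-z|\le20)\ge1/2$. The points that are not good contribute at most $2\,\mathbb E[n(X);\Delta>20]$ to $\int n\,d\mu$. Therefore

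$$\mathbb E^*\theta=\int n\,d\mu\le2\int_{\rm good}n\,d\mu. \tag{3.4}$$

*Step 3: A good point yields a region where bold play stops.* Let $z$ be good with $T_z<\infty$, and put $B:=\{|Z-z|\le20\}$. For regular $x$, the data-processing inequality gives
$$H(\mathbb P_z|\mathbb P_x)\ge\mathbb P_z(B)\log\frac1{\mathbb P_x(B)}-\log2 .$$
With (2.3), this yields $\mathbb P_x(B)\ge\frac14e^{-T_z(x-z)^2}$.

For $s\ge40$ we have
$$\mathbb P(B,\ |X-z|>s)\le\mathbb P(B,\ \Delta>s/2)\le16s^{-4}\,\mathbb P(B).$$
The case $s=40$ shows that $0<\mathbb P(B)\le2\mu(I_z)$, where $I_z:=[z-40,z+40]$. Combining these bounds,

$$\int_{|x-z|>s}e^{-T_z(x-z)^2}\mu(dx)\le128\,s^{-4}\mu(I_z),\qquad s\ge40. \tag{3.5}$$

Now consider bold play, and write $w(t):=Y(t)-zt$. Suppose that

$$4T_z\le t\le1,\qquad|w(t)|\le6\sqrt t. \tag{3.6}$$

By (2.2), the density of $\pi_t^*$ with respect to $\mu$ is proportional to
$$\exp\big(w(t)(x-z)-t(x-z)^2/2\big).$$
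This function is at most $e^{36}e^{-T_z(x-z)^2}$ everywhere, and at least a positive universal constant on $I_z$. So (3.5) gives $\pi_t^*(|x-z|>s)\le Cs^{-4}$ for all $s>0$.

In particular, the mean of $\pi_t^*$ lies within a universal distance of $z$. Hence $\rho(\pi^*_t)\le R$ for a universal $R$, which we now fix. Thus (3.6) implies $\theta\le t$ whenever $t\in\mathbb T$.

*Step 4: This region is reached quickly.* Under $\mathbb P_z^*$, the variables $w(t)/\sqrt t$, $t\in\mathbb T$, are standard normal. Their covariance matrix $(2^{-|i-j|})$ has norm at most 3. The probability that $k$ prescribed ones all exceed 6 in absolute value is therefore at most
$$\operatorname{Prob}(\chi_k^2>12k)\le(\sqrt2\,e^{-3})^k\le8^{-k}.$$

If $T_z>1/4$, then $n(z)\le2\le8T_z$. Otherwise, let $t_*$ be the least element of $\mathbb T$ with $t_*\ge4T_z$. Then $t_*\le16T_z+T$, and
$$\mathbb P_z^*(\theta>4^kt_*)\le8^{-k-1},\qquad k\ge0 .$$
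Summing gives $n(z)\le2t_*$. In both cases $n(z)\le32T_z+2T$, so (3.4) yields $\mathbb E^*\theta\le68\,T$.

*Step 5: Completion.* The event $B':=\{\theta=2\}$ belongs to $\mathcal F(1)$. Using $Y(2)-Y(1)$ as an estimate, we find
$$\mathbb E^*[\operatorname{Var}(\pi_2^*);B']\le\mathbb P^*(B')\le\mathbb E^*\theta .$$
Apply Lemma 3.1(ii) to $\theta$ and $B'$, with $c=1$. It gives a stopping time $\tau\ge\theta$ with $\mathbb E^*(\tau-\theta)\le\mathbb E^*\theta$ and $\rho(\pi_\tau^*)\le\max(R,100)$. ∎

## 4. Reformulation Near an Atom

We next study priors that put almost all their mass at the origin, and mass of order $c$ at two points $-\beta_-<0<\beta_+$. For $\ell=(\ell_-,\ell_+)\in(0,\infty)^2$, set
$$g(\ell):=\sum_\pm\frac2{\beta_\pm^2}\,\ell_\pm,\qquad \Phi(\ell):=\sum_\pm\frac2{\beta_\pm^2}\,\phi(\ell_\pm),$$
where $\phi(l):=l$ for $l\le1$, and $\phi(l):=1+\log l$ for $l>1$. Note that $\Phi\le g$, with equality on $(0,1]^2$.

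Consider priors $\mu_c$, indexed by a sequence $c\downarrow0$. We say that they *tend to $\ell$* if $\mu_c\propto\boldsymbol\delta_0+c\,\nu_c$, where the measures $\nu_c$ on $\mathbb R\setminus\{0\}$ satisfy
$$\int(1+x^2)\,|\nu_c-\nu|(dx)\to0,\qquad \nu:=\sum_\pm\frac{2\ell_\pm}{\beta_\pm^4}\,\boldsymbol\delta_{\pm\beta_\pm}.$$
In that case $\operatorname{Var}(\mu_c)/c\to g(\ell)$.

All sensors in this section have $f(t,0)=0$, so $Y$ is a Brownian motion under $\mathbb P_0$. For a stopping time $\sigma$ with $\mathbb E_0\sigma<\infty$, define
$$\ell_\pm(t):=\ell_\pm\,\Lambda^{\pm\beta_\pm,0}(t),\qquad G(f,\sigma;\ell):=\mathbb E_0\big[\sigma+g(\ell(\sigma))\big].$$
For fixed $(f,\sigma)$, the function $G$ is affine in $\ell$.

Write $f(t,\pm\beta_\pm)=\pm\beta_\pm u_\pm(t)$. The function $\phi$ is $C^1$ and piecewise $C^2$, and $l\phi'(l)\le1$. Itô's formula and optional sampling therefore give

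$$\mathbb E_0\big[\sigma+\Phi(\ell(\sigma))\big]=\Phi(\ell)+\mathbb E_0\int_0^\sigma\Big(1-\sum_\pm u_\pm^2(t)\,\mathbf 1_{\{\ell_\pm(t)>1\}}\Big)dt. \tag{4.1}$$

We also use $\lambda_\pm:=\beta_\pm^{-1}\log\ell_\pm$ and $\bar\beta:=(\beta_-+\beta_+)/2$. Under bold play,

$$d\lambda_\pm=\pm\,dY-\tfrac12\beta_\pm\,dt,\qquad d(\lambda_-+\lambda_+)=-\bar\beta\,dt. \tag{4.2}$$

### 4.1 Passing to the Limit

Given $(f,\sigma)$, define a strategy $S_c=S_c(f,\sigma)$ as follows, with $n:=c^{-1/2}$. Use $f$ until time $\sigma\wedge n$. If $\sigma\le n$, stop and announce $Z=0$. Otherwise play boldly until time $2n$, and announce $Z=(Y(2n)-Y(n))/n$.

**Lemma 4.1.** *If $\mu_c$ tend to $\ell$, then the strategies $S_c$ satisfy*
$$\limsup_{c\downarrow0}\ c^{-1}\,\mathbb E\big[(X-Z)^2+c\tau\big]\le G(f,\sigma;\ell).$$

*Proof.* Given $X=x$, the expected cost is
$$x^2\,\mathbb P_x(\sigma\le n)+c\,\mathbb E_x(\sigma\wedge n)+2\sqrt c\ \mathbb P_x(\sigma>n).$$
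For $x=0$ this is at most $c\,\mathbb E_0\sigma+o(c)$, since $\mathbb P_0(\sigma>n)=o(1/n)$. For $x\ne0$ it is at most $x^2\,\mathbb P_x(\sigma<\infty)+3\sqrt c$, where $\mathbb P_x(\sigma<\infty)=\mathbb E_0\Lambda^{x,0}(\sigma)$. Now integrate against $\mu_c$. ∎

**Lemma 4.2.** *If $\mu_c$ tend to $\ell$ and $\ell_\pm\ge1$, then*
$$\liminf_{c\downarrow0}\ c^{-1}\,\mathcal C^*(\mu_c,c)\ge g(1,1).$$

*Proof.* Take a bold strategy $(\tau,Z)$ of finite cost. Start the process $\ell(\cdot)$ from $(1,1)$, and put $w_\pm:=2c\beta_\pm^{-4}\ell_\pm(\tau)$. Retain only the three atoms, and charge for time only when $X=0$. Up to a factor $1-o(1)$, uniform over strategies, the cost is at least
$$\mathbb E_0\big[c\tau+Z^2+w_-(Z+\beta_-)^2+w_+(Z-\beta_+)^2\big]\ \ge\ c\,\mathbb E_0\Big[\tau+\frac{g(\ell(\tau))}{1+w_-+w_+}\Big].$$
The inequality follows by minimizing over $Z$.

Fix $M>1$, and let $\zeta$ be the first time that $\max_\pm\ell_\pm(t)=M$. Then $\mathbb P_0(\zeta<\infty)\le2/M$. On $\{\tau<\zeta\}$, the denominator above is at most $1+O(cM)$. The cost is therefore at least
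$$(1-o(1))\,c\,\Big(\mathbb E_0\big[\tau\wedge\zeta+\Phi(\ell(\tau\wedge\zeta))\big]-\frac2M\Phi(M,M)\Big).$$

By (4.2), the processes $\ell_-$ and $\ell_+$ never exceed 1 at the same time. So (4.1) bounds the last expectation below by $\Phi(1,1)=g(1,1)$. Let $c\downarrow0$, and then $M\to\infty$. ∎

### 4.2 Turning Down One Side

Lemma 4.2 says that, in the limit, bold play cannot improve on immediate stopping at $\ell=(1,1)$. A slightly asymmetric sensor can.

**Lemma 4.3.** *For each $\varepsilon\in(0,1)$, there are a sensor $f$ with gain in $[1-\varepsilon,1]$, and a stopping time $\sigma$ with $\mathbb E_0\sigma<\infty$, such that*
$$G(f,\sigma;(1,1))<g(1,1).$$

*Proof.* Up to a small time $h$, use gain $1$ on $x\ge0$ and gain $1-\varepsilon$ on $x<0$. After $h$, play boldly. Let $\sigma$ be the first time $t\ge h$ at which both $\lambda_\pm(t)\le0$.

After time $h$, both $\lambda_\pm$ are Brownian motions with negative drift. Their last passage times at zero are integrable, so $\mathbb E_0\sigma<\infty$. Since $g=\Phi$ at $\ell(\sigma)$, identity (4.1) gives

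$$G(f,\sigma;(1,1))-g(1,1)\le h-\mathbb E_0\int_h^\sigma\mathbf 1_{\{\lambda_-(t)>0,\ \lambda_+(t)>0\}}\,dt. \tag{4.3}$$

For $t\ge h$ we have
$$\lambda_+(t)=Y(t)-\tfrac12\beta_+t,\qquad\lambda_-(t)+\lambda_+(t)\ge\varepsilon Y(h)-\bar\beta t .$$

Put $t_h:=\varepsilon\sqrt h/(2\bar\beta)$, and take $h$ so small that $h\le t_h/4$. Work on the event $\{\sqrt h\le Y(h)\le2\sqrt h\}$, whose probability does not depend on $h$. On this event, $\lambda_-+\lambda_+\ge\varepsilon\sqrt h/2$ throughout $[h,t_h]$. Hence $\sigma>t_h$, and for $t\in[h,t_h]$ the indicator in (4.3) equals 1 whenever
$$0<\lambda_+(t)<\varepsilon\sqrt h/2. \tag{4.4}$$

For $t\in[t_h/2,t_h]$, the conditional law of $\lambda_+(t)$ given $\mathcal F(h)$ is Gaussian. Its mean is $O(h^{1/2})$, and its standard deviation is of exact order $h^{1/4}$. So (4.4) has conditional probability at least a constant times $h^{1/4}$.

Integrating over $[t_h/2,t_h]$, we bound the right side of (4.3) by $h-\kappa h^{3/4}$, where $\kappa>0$ does not depend on $h$. This is negative for small $h$. ∎

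## 5. Results

### 5.1 Bold Play Can Be Beaten

We say that $\mu$ has *three consecutive atoms* if there are points $x_-<x_0<x_+$, each of positive mass, and $\mu$ puts no other mass in $(x_-,x_+)$.

**Theorem 5.1.** *Let $\mu$ have finite variance and three consecutive atoms, and let $\varepsilon\in(0,1)$. For all sufficiently small $c>0$, there is a strategy with gain in $[1-\varepsilon,1]$ such that*
$$\mathbb E\big[(X-Z)^2+c\tau\big]<\mathcal C^*(\mu,c).$$

*Proof.* Translate so that the atoms are $-\beta_-,\,0,\,\beta_+$. Put
$$\gamma:=\tfrac12(\beta_+-\beta_-),\qquad\omega:=\tfrac12\beta_-\beta_+,\qquad v(t):=Y(t)-\gamma t.$$
By (2.2), the bold posterior given $v(t)=v$ is

$$\pi_{t,v}\ \propto\ \boldsymbol\delta_0+\frac{e^{-\omega t}}{\mu(\{0\})}\,e^{xv}\,e^{-t(x-\beta_+)(x+\beta_-)/2}\,\mathbf 1_{\{x\ne0\}}\,\mu(dx). \tag{5.1}$$

Define $(t_c,v_*)$ by the two equations
$$\frac{\mu(\{\pm\beta_\pm\})}{\mu(\{0\})}\,e^{-\omega t_c\pm\beta_\pm v_*}=\frac{2c}{\beta_\pm^4}.$$
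Then $v_*$ does not depend on $c$, and $t_c=\omega^{-1}\log(1/c)+\text{const}$. Dominated convergence in (5.1) shows the following. If $c\downarrow0$, $t_c-t\to s\in\mathbb R$ and $v\to v'$, then

$$\pi_{t,v}\ \text{ tend to }\ \ell,\qquad\text{where }\ \ell_\pm=\exp\big(\omega s\pm\beta_\pm(v'-v_*)\big). \tag{5.2}$$

Fix $(f,\sigma)$ as in Lemma 4.3. Since $G$ is affine in $\ell$, there is $\eta>0$ such that $G(f,\sigma;\ell)<g(1,1)$ for all $\ell\in[1,e^{2\omega\eta}]^2$. Set
$$s_c:=t_c-\eta,\qquad U:=\Big\{v:\ |v-v_*|\le\frac{\omega\eta}{\max_\pm\beta_\pm}\Big\},\qquad b:=1+\max_{v\in U}|v|.$$

*Step 1: For small $c$ and all $v\in U$, the strategy $S_c(f,\sigma)$ costs less than $\mathcal C^*(\pi_{s_c,v},c)$ under the prior $\pi_{s_c,v}$.*

Otherwise there is a sequence of counterexamples with $c\downarrow0$, along which $v$ converges. By (5.2), the priors tend to some $\ell\in[1,e^{2\omega\eta}]^2$. This contradicts Lemmas 4.1 and 4.2.

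*Step 2: For small $c$, we have $\mathcal C^*(\pi_{t,v},c)<\operatorname{Var}(\pi_{t,v})$ whenever $1\le t\le s_c$ and $|v|\le b$.*

Again suppose there is a sequence of counterexamples with $c\downarrow0$. By Lemma 3.1(i), they satisfy $\rho(\pi_{t,v})\le100c$.

The normalizing constant in (5.1) is bounded for $t\ge1$ and $|v|\le b$. So the atoms $0$ and $\beta_+$ both have posterior mass at least a constant times $e^{-\omega t}$. One of them lies at distance at least $\beta_+/2$ from the posterior mean. It follows that $e^{-\omega t}=O(c)$, that is, $t_c-t$ is bounded.

Along a subsequence, (5.2) holds with $s\ge\eta$. Then $\lambda_-+\lambda_+=\bar\beta s>0$, so one coordinate of $\ell$ exceeds 1; say $\ell_+>1$. Play boldly until $\ell_+(\cdot)$ falls to 1. This takes $\mathbb P_0$-expected time $2\beta_+^{-2}\log\ell_+$, and $\ell_-(\cdot)$ is a supermartingale. Hence this rule has
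$$G\le2\beta_+^{-2}(1+\log\ell_+)+2\beta_-^{-2}\ell_-<g(\ell).$$
The associated strategies in Lemma 4.1 are bold, and $\operatorname{Var}(\pi_{t,v})/c\to g(\ell)$. This is a contradiction.

*Step 3: Conclusion.* Let $\tau^*$ be an optimal bold stopping time, which exists by Lemma 3.1(ii). We have
$$\mathbb E^*[\operatorname{Var}(\pi_1^*);\ \tau^*\le1]\le\mathbb E^*\operatorname{Var}(\pi^*_{\tau^*})\le2\sqrt c .$$
Since $\operatorname{Var}(\pi^*_1)>0$, it follows that $\mathbb P^*(\tau^*\le1)\to0$. For small $c$, the event $\{\tau^*>1,\ |v(1)|<b\}$ therefore has positive probability.

Given this event, the path $v(\cdot)$ has positive probability of staying in $[-b,b]$ during $[1,s_c]$ and ending in $U$. This is because its law is locally equivalent to Wiener measure. By Step 2 and the principle of optimality [PS], $\tau^*$ does not stop on such paths during $[1,s_c]$. Hence
$$B:=\{\tau^*>s_c,\ v(s_c)\in U\}$$
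has positive probability.

Follow the optimal bold strategy, except that on $B$ switch at time $s_c$ to $S_c(f,\sigma)$, applied to the subsequent increments of $Y$. On $B$, the conditional remaining cost of the bold strategy is at least $\mathcal C^*(\pi_{s_c,v(s_c)},c)$. By Step 1, the switch lowers it strictly. ∎

### 5.2 The Advantage Is at Most a Constant Factor of Time

**Theorem 5.2.** *(i) There is a universal constant $K$ such that*
$$\mathcal C^*(\mu,c/K)\le\mathcal C(\mu,c) \tag{5.3}$$
*for every prior $\mu$ with finite variance and every $c>0$.*

*(ii) Let $K'>K$. For every such prior and every strategy with $T<\infty$, there is a bold strategy, randomized at time zero, with mean-square error at most $D$ and expected duration at most $K'T$.*

*(iii) Neither statement holds with a constant smaller than 2, even for symmetric three-point priors.*

*Proof.* (i) Fix a strategy of finite cost, with stopping time $\sigma$. By Lemma 3.1(ii), we can prolong it without raising $D+cT$, so that $\rho(\pi_\sigma)\le100c$ a.s. From now on, $D$ and $T$ refer to this prolonged strategy. For a bold stopping time $\tau$, write $D^*(\tau):=\mathbb E^*\operatorname{Var}(\pi_\tau^*)$.

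Suppose that $\rho(\pi^*_\tau)\le r$ a.s. Apply Proposition 3.2 to our fixed strategy, with $\pi_\tau^*\ll\mu$ as the prior:
$$\operatorname{Var}(\pi^*_\tau)\le\int\big(\mathbb E_x(x-Z)^2+K_1r\,T_x\big)\,\pi^*_\tau(dx).$$
The random measure $\pi_\tau^*$ has expectation $\mu$. Taking expectations gives

$$D^*(\tau)\le D+K_1rT. \tag{5.4}$$

Proposition 3.3 and (5.4) provide a bold stopping time $\tau_1$ with
$$\mathbb E^*\tau_1\le K_2T,\qquad D^*(\tau_1)\le D+100K_1K_2\,cT .$$

Put $c_1:=c/(200K_1)$. Prolong $\tau_1$ to $\tau_2$ by Lemma 3.1(ii), at the price $c_1$. Then $\rho(\pi^*_{\tau_2})\le100c_1$, so (5.4) gives $D^*(\tau_2)\le D+cT/2$. Moreover, with $K_3:=K_2+20000K_1^2K_2$,

$$D^*(\tau_2)+c_1\mathbb E^*\tau_2\le D^*(\tau_1)+c_1\mathbb E^*\tau_1\le D+K_3c_1T. \tag{5.5}$$

There are three cases.

- If $D^*(\tau_1)\le D$, use $\tau_1$.
- If $D^*(\tau_2)\ge D$, use $\tau_2$. By (5.5), $\mathbb E^*\tau_2\le K_3T$.
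- Otherwise, choose between $\tau_1$ and $\tau_2$ by a coin toss, so that the mean-square error equals $D$. By (5.5), the expected duration is at most $K_3T$.

In each case the error is at most $D+cT/2$, and the expected duration is at most $K_3T$. Randomization cannot lower the infimum $\mathcal C^*$. Hence $\mathcal C^*(\mu,c/(2K_3))\le D+cT$, which proves (5.3) with $K=2K_3$.

(ii) If $T=0$, nothing is learned and we stop at once. So let $T>0$. Let $d(t)$ be the infimum of the mean-square error over randomized bold strategies with expected duration at most $t$. The function $d$ is convex and nonincreasing, and $d(t)\le1/t$.

Let $-c'$ be a subgradient of $d$ at $KT$. If $c'=0$, then $d(KT)=0$. If $c'>0$, then (5.3) gives
$$d(KT)+c'KT\le\mathcal C^*(\mu,c')\le D+Kc'T.$$
In either case $d(KT)\le D$.

We also have $D>0$, since the posterior is equivalent to the prior. As $d$ is convex and tends to zero, it follows that $d(K'T)<D$.

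(iii) Take $\beta_\pm=1$ and $\mu_p\propto\boldsymbol\delta_0+2p\,(\boldsymbol\delta_{-1}+\boldsymbol\delta_1)$. At the price $c=p$, these priors tend to $(1,1)$ as $p\downarrow0$. Lemma 4.2 gives
$$\liminf_{p\downarrow0}\ \mathcal C^*(\mu_p,p)/p\ge4 .$$

At the price $c=kp$, with $0<k<2$, the same priors tend to $(1/k,1/k)$. Use the folded sensor $f(t,x)=|x|$. Then $\ell_-(t)=\ell_+(t)=k^{-1}e^{Y(t)-t/2}$. Stopping when this process reaches $1/2$ gives $G=2\log(2/k)+2$. By Lemma 4.1,
$$\limsup_{p\downarrow0}\ \mathcal C(\mu_p,kp)/p\le2k\big(1+\log(2/k)\big)<4 .$$

So (5.3) fails with the constant $k$. Statement (ii) with a given constant implies (5.3) with the same constant, so it fails too. ∎

Taking $k=1$ shows that, at equal prices, $\limsup_{p\downarrow0}\mathcal C(\mu_p,p)/\mathcal C^*(\mu_p,p)\le(1+\log2)/2<0.85$.

**Remark 5.3 (Fisher information is not enough).** A Poisson counter with intensity $X^2/4$ carries unit Fisher information per unit of time, exactly as bold play does. Yet Theorem 5.2 fails if this counter is admitted at the same price.

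To see this, let $\mu(x>s)=s^{-4}$ for $s\ge1$, with mean $m$. Watch the counter for a time $h$. If it registers a count, play boldly for one unit of time and announce the increment of $Y$. Otherwise announce $m$. The expected duration is $O(h)$, while
$$\frac{\operatorname{Var}(\mu)-D}h=\frac1h\,\mathbb E\Big[\big((X-m)^2-1\big)\big(1-e^{-hX^2/4}\big)\Big]\longrightarrow\infty\qquad\text{as }h\downarrow0,$$
because $\mathbb EX^4=\infty$. On the other hand, $\rho(\mu)<\infty$. By Proposition 3.2, bold play needs expected time at least $(\operatorname{Var}(\mu)-D)/(K_1\rho(\mu))$ to reach the same error. The ratio of the two durations is unbounded.

**Remark 5.4 (The best constant).** The constant produced by our proof is very large, and we do not know whether $K=2$ suffices. It does suffice in the limiting problem of Section 4. Indeed, (4.1) shows that every sensor satisfies $\mathbb E_0[2\sigma+g(\ell(\sigma))]\ge\Phi(\ell)$. It also shows that bold play, stopped when both $\ell_\pm(t)\le1$, achieves $G\le\Phi(\ell)$.

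## 6. Examples

We close with three situations in which nonlinear sensors are of no help.

### 6.1 A Fixed Horizon

**Proposition 6.1.** *For every sensor, every $t_0>0$ and every $\mathcal F(t_0)$-measurable estimate $Z$, there is an estimate $Z^*$, based on bold play up to time $t_0$, such that $\mathbb E_x^*(Z^*-x)^2\le\mathbb E_x(Z-x)^2$ for all $x$.*

*Proof.* By the Dambis–Dubins–Schwarz theorem, $\Lambda^{x,z}(t_0)$ is a standard exponential Brownian martingale, stopped no later than time $(x-z)^2t_0$. Let $\mathcal N$ be the standard normal distribution function. The Neyman–Pearson lemma then shows that, for each $a$,
$$x\longmapsto q_a(x):=\mathcal N^{-1}\big(\mathbb P_x(Z>a)\big)$$
is either $\sqrt{t_0}$-Lipschitz or identically infinite.

Since $q_a(x)$ is nonincreasing in $a$, the function $k(a):=a-q_a(a)/\sqrt{t_0}$ is nondecreasing. Following Lehmann, set
$$Z^*:=\sup\{a:\ k(a)<Y(t_0)/t_0\}.$$
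We have
$$\mathbb P_x^*\big(Y(t_0)/t_0>k(a)\big)=\mathcal N\big(q_a(a)+(x-a)\sqrt{t_0}\,\big).$$
The Lipschitz property now gives $\mathbb P_x^*(Z^*>a)\le\mathbb P_x(Z>a)$ for $a>x$, and $\mathbb P_x^*(Z^*<a)\le\mathbb P_x(Z\le a)$ for $a<x$. Integrate these bounds against $2|a-x|\,da$. ∎

### 6.2 The Gaussian Prior

Let $\mu$ be Gaussian with variance $s^2$. Every strategy with $T<\infty$ then satisfies the van Trees inequality (cf. [GL])
$$D\ge1/I,\qquad I:=s^{-2}+T.$$

Here is a derivation in our setting. Let $Y^\tau$ denote the stopped record. By (2.3), the law of $(X,Y^\tau)$ has relative entropy at most $\eta^2I/2$ with respect to the law of $(X-\eta,Y^\tau)$. Put $\Delta:=X-Z$. For bounded smooth $\psi$ with bounded derivatives, the variational formula for entropy gives
$$\eta\,\mathbb E\psi(\Delta)-\log\mathbb E\,e^{\eta\psi(\Delta-\eta)}\le\eta^2I/2 .$$
Expanding in $\eta$ yields $2\,\mathbb E\psi'(\Delta)-\operatorname{Var}\psi(\Delta)\le I$. Letting $\psi(x)$ approach $x/D$ proves the claim.

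Bold play for the deterministic time $T$ has error exactly $1/I$. Hence $\mathcal C(\mu,c)=\mathcal C^*(\mu,c)$ for all $c$.

### 6.3 The Bernoulli Prior

Let $\mu$ be supported on $\{-\beta,\beta\}$, with mean $m$. On these two points every sensor is affine, with a slope $a(t)$ satisfying $|a(t)|\le\bar u(t)$. Thus $d\widehat X=\psi(\widehat X)\,a\,dN$, where $\psi(x):=\beta^2-x^2$ and $N$ is the innovation process. It follows that
$$D+cT\ge\operatorname{Var}(\mu)+\mathbb E\int_0^\tau\big(c-\psi^2(\widehat X(t))\big)\,a^2(t)\,dt .$$

Section 4 of [EKV] provides a $C^1$, piecewise $C^2$ function $v\le0$ on $(-\beta,\beta)$, with $\psi v'$ bounded, such that
$$\tfrac12\psi^2v''+c-\psi^2\ge0,\qquad\mathcal C^*(\mu,c)=\operatorname{Var}(\mu)+v(m).$$
For $T<\infty$, Itô's formula bounds the last expectation below by $v(m)$. Hence $\mathcal C(\mu,c)=\mathcal C^*(\mu,c)$ for all $c$.

Together with Theorem 5.1, this settles the question for finitely supported priors: *bold play is optimal at every price $c$ if and only if the prior has at most two atoms.*
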